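# Distributed SignSGD Is Nearly Optimal Among All Methods That See Only Noisy Gradient Signs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** This paper determines, up to polylogarithmic factors, how many rounds a parameter server needs when its workers keep no memory and send the signs of their stochastic gradients. The gradients are unbiased, and their noise is at most an arbitrarily small fixed fraction of the gradient in the $\ell_1$ norm. Let $d$ be the dimension, $L$ the smoothness constant, $\Delta$ the initial gap, and $K=L\Delta/\varepsilon^2$. For $\mathrm{polylog}(d)\le K\le \mathrm{poly}(d)$, every randomized server with $\mathrm{poly}(d)$ workers needs $dK/\mathrm{polylog}(d)$ rounds to find an $\varepsilon$-stationary point, even of a convex function. For strongly convex functions with condition number $\kappa=d^{\Theta(1)}$, reducing the gap eightfold needs $d\kappa/\mathrm{polylog}(d)$ rounds. A single worker running signSGD matches both bounds. In contrast, $M$ workers with an error memory, the same stochastic gradients, and one-bit-per-coordinate messages need only $\tilde O((1+d/M)K)$ and $\tilde O((1+d/M)\sqrt\kappa)$ rounds.

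**INDEX TERMS** SignSGD, error feedback, network faults, acceleration, lower bounds.

## I. INTRODUCTION

### A. BACKGROUND

In signSGD with majority vote [2], [3], each worker reports one bit per coordinate. Phong and Phuong [1] observed that the resulting loss of accuracy on ImageNet disappears when the machines remember the magnitudes they have not transmitted. Their algorithm DROPSIGNSGD builds on error feedback [4], [5], and is tested against rescaling and sign-inverting network faults.

This raises the question of what is lost when the magnitudes are discarded. The counterexamples in [4] show that one update rule can fail, but majority vote makes very limited use of what the server receives. A server could store every message, send its workers to different points, infer magnitudes from the places where signs change, and then run an accelerated or cutting-plane method. If this worked, the memory at the workers could be replaced by computation at the server.

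We show that it does not work, even when the gradients are almost noiseless.

### B. OUR CONTRIBUTIONS

We measure noise relative to the $\ell_1$ norm of the gradient, which is the quantity that governs the progress of a sign step. The results are outlined in Table 1.

- **A lower bound for every server (Theorem 1).** Fix any positive noise level. In the parameter ranges stated in the abstract, $\tilde\Omega(dK)$ rounds are necessary for convex functions, and $\tilde\Omega(d\kappa)$ for strongly convex ones. The same bounds hold for exact gradients if the network inverts signs that carry a small fixed fraction of the $\ell_1$ norm. They even hold for full-precision messages with an adversarial error of that relative size.
- **Optimality of signSGD (Theorem 2).** The standard analysis of signSGD matches these bounds with one worker. Hence no server achieves $\mathrm{poly}(d)\,K^{0.99}$ or $d^{0.99}\,\mathrm{poly}(K)$ rounds, and polynomially many workers give at most a polylogarithmic speedup.
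- **The value of error memory (Theorem 3).** With the same stochastic gradients, an error memory at the workers restores both acceleration and linear speedup up to $M=d$, within a logarithmic factor. For $M=d$, the strongly convex complexity falls from $\tilde\Theta(d\kappa)$ to $\tilde O(\sqrt\kappa)$.

**TABLE 1.** Numbers of rounds. The last three rows use the stochastic gradients of Assumption 2. The lower bounds hold in the ranges of Theorem 1.

| Messages | Method | Stationary point | Strongly convex |
|---|---|---|---|
| Exact gradients | Classical [18] | $O(K)$ | $O(\sqrt\kappa)$ |
| Plain signs | SignSGD, $M=1$ | $O(dK)$ | $O(d\kappa)$ |
| Plain signs | **Any server, $M\le\mathrm{poly}(d)$** | $\tilde\Omega(dK)$ | $\tilde\Omega(d\kappa)$ |
| Signs with error memory | Theorem 3 | $\tilde O((1+\frac dM)K)$ | $\tilde O((1+\frac dM)\sqrt\kappa)$ |

The main difficulty is that the number of rounds can be any fixed power of $d$. Standard lower bounds hide one new orthogonal direction per round, so they stop at $d$ rounds. We instead place the hidden directions on a tree whose subtrees reuse the same coordinates. The direction at a node is concealed by the larger gradient of its own subtree, until that subtree has been solved. Solving it opens the next subtree, and the work starts again.

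Section II gives the assumptions, Section III the lower bound, and Section IV the upper bounds. Supporting proofs follow the conclusion.

### C. RELATED WORKS

For sign methods, the negative results in [4], [6] concern specific algorithms, and [19] studies the robustness of majority vote as an aggregation rule. Anikin *et al.* [7] prove a logarithmic lower bound for deterministic algorithms that query exact sign vectors. Basu *et al.* [8] give lower bounds for binary oracles through which gradient magnitudes can be read. Huang *et al.* [9] give nonconvex lower bounds for zero-respecting algorithms under worst-case compressors.

For Euclidean relative errors, acceleration is known to survive errors of order $\kappa^{-1/2}$ [10]. Vasin and Gasnikov [11] show that a fixed relative error excludes the $O(1/T^2)$ rate for a restricted class of gradient methods. Our error is measured in the $\ell_1$ norm, and our bound applies to all algorithms and is nearly tight in both dimension and accuracy.

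Technically, the closest works are Nemirovski's parallel lower bound [12] and its smooth $\ell_\infty$ versions [13], [14]. Each node of our tree carries a function of their type. Those bounds hold for exact gradients, so they cannot exceed the complexity of accelerated or cutting-plane methods. Lemma 3 is the standard progress argument, as in [15]. Nested hard problems that reuse dimensions appear in Blanchard's memory lower bounds for feasibility problems [16]. The new ingredient here is Lemma 2, which realizes such a nesting in one smooth convex function with a small relative gradient error.

## II. MATHEMATICAL ASSUMPTIONS

Below, $\|\cdot\|$ is the Euclidean norm and $\mathsf{sign}(0)=1$. In each round, the server sends a point of $\mathbb R^d$ to each of $M$ workers and receives one message from each. The points may differ between workers. The server is an arbitrary randomized algorithm, with no limit on memory, computation, or downlink communication. After $T$ rounds it outputs $\hat x$.

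*Assumption 1:* The gradient of $f:\mathbb R^d\to\mathbb R$ is $L$-Lipschitz, and $f(0)-f^\star\le\Delta$, where $f^\star=\inf f$.

Let $0<\alpha\le 1/4$. The next three assumptions are alternative descriptions of the message returned for a point $x$.

*Assumption 2 (Noisy Signs):* The message is $\mathsf{sign}(g)$. The vector $g$ is drawn independently for each worker and round, from a law determined by $x$, and

$$\mathbf E[g]=\nabla f(x),\qquad \sum_{j=1}^d\sqrt{\mathrm{Var}(g_j)}\le\alpha\|\nabla f(x)\|_1. \tag{1}$$

*Assumption 3 (Inverted Signs):* The message is a vector $s(x)\in\{-1,1\}^d$ such that

$$\sum_{j:\,s_j(x)\partial_jf(x)<0}|\partial_jf(x)|\le\alpha\|\nabla f(x)\|_1 .$$

*Assumption 4 (Perturbed Gradients):* The message is a vector $\tilde g(x)\in\mathbb R^d$ such that

$$\|\tilde g(x)-\nabla f(x)\|_1\le\alpha\|\nabla f(x)\|_1 .$$

Condition (1) is an $\ell_1$ form of the strong growth condition [17], and differs from the bounded variance assumption of [1]. It refers to the vector that is quantized, after any minibatch averaging. The noise need not be symmetric. Dropping signs at random, as in [1], only removes information, so the lower bounds cover it.

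An *instance* is a function together with a message rule. We consider two tasks, each to be solved with probability at least $1/2$. All their parameters are known to the server.

- **Stationarity:** achieve $\|\nabla f(\hat x)\|\le\varepsilon$. We write $K=L\Delta/\varepsilon^2$ and assume $K\ge1$.
- **Contraction:** for $\mu$-strongly convex $f$, achieve $f(\hat x)-f^\star\le\Delta/8$. We write $\kappa=L/\mu$.

## III. ALGORITHM 1 AND THE LOWER BOUND

We first show that it suffices to treat Assumption 4. Throughout, let $\delta=\alpha^2/25$.

*Lemma 1 (Reduction to Perturbed Gradients):* Suppose that $\|\tilde g(x)-\nabla f(x)\|_1\le\delta\|\nabla f(x)\|_1$ for all $x$. For each of Assumptions 2 and 3, there is a message rule for $f$ that satisfies it and can be simulated from $\tilde g(x)$ alone.

*Proof:* Write $p=\nabla f(x)$, $s=\mathsf{sign}(\tilde g(x))$, and $a_j=\max\{0,-s_jp_j\}$. Since $a_j\le|\tilde g_j(x)-p_j|$, we have $\sum_ja_j\le\delta\|p\|_1$. Thus $s$ satisfies Assumption 3.

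For Assumption 2, let $b_j$ be independent Bernoulli variables of mean $\delta$, and set

$$g_j=p_j+s_jh_j(\delta-b_j),\qquad h_j=2|p_j|+\frac{2a_j}{\delta}+\frac{\|p\|_1}{d}.$$

Then $\mathbf E[g]=p$, and the sum in (1) is at most $\sqrt\delta\sum_jh_j\le5\sqrt\delta\|p\|_1=\alpha\|p\|_1$.

If $p\ne0$, then $s_jp_j+\delta h_j>0>s_jp_j-(1-\delta)h_j$. Hence $\mathsf{sign}(g_j)=s_j(1-2b_j)$, which can be simulated. The case $p=0$ occurs exactly when $\tilde g(x)=0$, and then $g=0$. ∎

**Parameters.** Take positive integers $k$, $m_1,\dots,m_k$ and $D_1,\dots,D_k$, with $m_1=1$. Put $P_0=1$, $P_i=m_1\cdots m_i$, and

$$\Lambda=\frac8\delta,\quad \theta=\frac1{8k\Lambda^k},\quad w_i=\Lambda^{i-1},\quad E_1=1,\quad E_{i+1}=\frac{E_i}{8m_i},\quad R_i=\frac{E_i}{\theta w_i}.$$

Consider the ordered tree of depth $k$ in which each node $u$ of depth $i-1$ has children $u1,\dots,um_i$. Number its non-root nodes $1,\dots,N$ in post-order: subtrees are visited from left to right, and a node follows its descendants. Then $P_k\le N\le kP_k$, and node $N$ is the only child of the root.

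Let $\Gamma=\lceil512\,\theta^{-4}\ln(16MN^2)\rceil$. We also take $A\ge1$ and $\mu_0\ge0$, and require for all $1\le i\le l\le k$ that

$$\sum_{i=1}^k m_iD_i\le d,\qquad D_i\ge\Gamma m_i^2, \tag{2}$$

$$m_i\le AD_lE_{i+1}, \tag{3}$$

$$\mu_0m_iD_iR_i^2\le E_i. \tag{4}$$

These conditions are in force in Lemmas 2, 3 and 5. They are verified in the proof of Theorem 1.

**The function.** Reserve disjoint blocks of coordinates $I_{i,j}$ of size $D_i$, for $1\le i\le k$ and $1\le j\le m_i$. The blocks $I_{i,1},\dots,I_{i,m_i}$ form *level* $i$.

Each node $v=uj$ of depth $i$ has a *secret* $s_v\in\mathbb R^d$. Its entries are uniform random signs on $I_{i,j}$ and zero elsewhere. All these signs are independent. Note that different nodes can share a block. Put $z_v(x)=\langle s_v,x\rangle/D_i$.

We use the smoothed maximum

$$\mathrm{smax}_\tau(y)=\max_\lambda\Big\{\langle\lambda,y\rangle-\frac\tau2\|\lambda\|^2\Big\},$$

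where $\lambda$ ranges over probability vectors. The entries of the maximizer are the *weights* of the entries of $y$. Let $H_u=0$ for each leaf $u$. For $u$ of depth $i-1<k$, let

$$\begin{aligned}y_{uj}(x)&=w_iz_{uj}(x)-8jE_{i+1}+H_{uj}(x),\\ H_u(x)&=\mathrm{smax}_{E_{i+1}}\big(-2E_i,\;y_{u1}(x),\dots,y_{um_i}(x)\big).\end{aligned} \tag{5}$$

We call the entry $-2E_i$ the *floor* of $u$, and write $H$ for the function at the root.

Let $\bar x$ be obtained from $x$ by clipping each coordinate of level $i$ to $[-R_i,R_i]$, for every $i$. With $B=A/\theta^3$, define

$$f(x)=H(x)+\frac B2\|x-\bar x\|^2+\frac{\mu_0}2\|x\|^2. \tag{6}$$

Let $\pi_v=\pi_v(x)$ be the product of the weights along the path from the root to $v$, with $\pi_{\mathrm{root}}=1$. The $\pi_v$ of any one depth sum to at most $1$. By the chain rule,

$$\nabla H(x)=\sum_{i=1}^k\frac{w_i}{D_i}\sum_{\mathrm{depth}(v)=i}\pi_vs_v. \tag{7}$$

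**The messages.** A node $v$ of depth $i$ is *quiet* at $x$ if $w_i|z_v(\bar x)|\le\theta E_{i+1}/2$. A superscript $t$, as in $f^t$, $H^t$ and $\pi_v^t$, means that all secrets $s_v$ with $v>t$ are replaced by zero.

> **Algorithm 1** The Adversarial Message Rule
>
> **Input:** the secrets and a point $x$
>
> 1. Let $t$ be the least element of $\{1,\dots,N+1\}$ such that all nodes $v\ge t$ are quiet at $x$.
> 2. **Return** $\tilde g(x)=\nabla f^t(x)$.

Call the secrets *incoherent* if $|\langle s_v,s_{v'}\rangle|\le\theta D_i$ for all distinct nodes $v,v'$ of the same depth $i$.

*Lemma 2 (Total Error Bound):* If the secrets are incoherent, then Algorithm 1 satisfies, for every $x\in\mathbb R^d$,

$$\|\tilde g(x)-\nabla f(x)\|_1\le\delta\|\nabla f(x)\|_1 .$$

*Proof:* See the end of the paper. ∎

*Lemma 3 (One Secret per Round):* Let a server interact with Algorithm 1 for $T<N$ rounds. With probability at least $3/4$, the secrets are incoherent and node $N$ is quiet at $\hat x$.

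*Proof:* Regard $\hat x$ as a query of round $T+1$. Consider a modified interaction in which, during round $r$, all nodes $v\ge r$ are declared quiet without being tested. The answers of round $r$ then use only $s_1,\dots,s_r$. Hence the queries of round $r$ are independent of $s_r,\dots,s_N$.

For such a query $x$ and a node $v\ge r$ of depth $i$, Hoeffding's inequality gives

$$\Pr[v\text{ is not quiet at }x]=\Pr\Big[|z_v(\bar x)|>\frac{R_i\theta^2}{16m_i}\Big]\le2\exp\Big(-\frac{D_i\theta^4}{512m_i^2}\Big)\le\frac1{8MN^2}.$$

There are at most $MN^2$ pairs of a query and a node. So with probability at least $7/8$ all the declarations are true, and the modified and real interactions coincide. In that case node $N\ge T+1$ is quiet at $\hat x$.

By Hoeffding's inequality again, incoherence fails with probability at most $2N^2e^{-\Gamma\theta^2/2}\le1/8$. ∎

The construction loses a constant factor at each level. We therefore choose a tree with only $O(\log\log d)$ levels, whose branching is small at both ends and large in the middle.

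*Theorem 1 (Lower Bound for Every Server):* Fix $0<\alpha\le1/4$ and $c\ge1$. There are constants $C$ and $d_0$, depending only on $\alpha$ and $c$, with the following property. Let $d\ge d_0$ and $M\le d^c$. Take Assumption 1 and any one of Assumptions 2–4.

1. Suppose that $\log^Cd\le K\le d^c$. For every server using at most $dK/\log^Cd$ rounds, there is an instance with convex $f$ on which $\|\nabla f(\hat x)\|>\varepsilon$ with probability at least $3/4$.
2. Suppose that $d^{1/c}\le\kappa\le d^c$. For every server using at most $d\kappa/\log^Cd$ rounds, there is an instance with $\mu$-strongly convex $f$ on which $f(\hat x)-f^\star>\Delta/8$ with probability at least $3/4$.

*Proof of Theorem 1:* Let $(Y,\nu)=(K,2)$ in part 1, and $(Y,\nu)=(\kappa,1)$ in part 2. Let $W$ be the largest power of $2$ not exceeding $d^{1/(4c)}$.

For any power $P$ of $4$ with $4\le P\le d^{c+1}$, Lemma 6 gives branching numbers with $m_1=1$, $P_k=P$, and

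$$m_i\le W,\qquad m_i^3\le8\min\{P_{i-1},P/P_i\},\qquad k=O_c(\log\log d). \tag{8}$$

Consequently $8^k$, $1/\theta$ and $\Gamma$ are bounded by fixed powers of $\log d$. Choose $C\ge1$ so that, for all large $d$ and all such $P$,

$$1152\,\Gamma\theta^{-5}\,8^{k+1}k\le\tfrac14\log^Cd. \tag{9}$$

Now let $P$ be the largest power of $4$ not exceeding $4dY/\log^Cd$. For large $d$ we have $d\le P\le d^{c+1}$ and $\Gamma W^3\le d/k$. In part 2 we also have $P/d\ge W^3$. Moreover, $T<P\le N$.

Set

$$n_i=\min\Big\{\frac dk,\;8\Gamma P_{i-1}^{\,\nu}\Big\},\qquad D_i=\Big\lfloor\frac{n_i}{m_i}\Big\rfloor,\qquad A=\frac{8^{k+1}kP}{d}.$$

Take $\mu_0=0$ in part 1, and $\mu_0=\theta^2/(8\Gamma)$ in part 2.

Condition (2) holds because $\Gamma m_i^3\le n_i\le d/k$. Condition (4) is trivial in part 1. In part 2 it follows from $m_iD_i\le8\Gamma P_{i-1}\le8\Gamma/E_i$ and $R_i\le E_i/\theta$.

For (3), let $i\le l$. Since $D_l\ge n_l/(2m_l)$,

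$$\frac{m_i}{D_lE_{i+1}}\le2\cdot8^k\cdot\frac{P_im_im_l}{n_l}.$$

If $n_l=d/k$, the right-hand side is at most $A$, because (8) gives $P_im_im_l\le4P$. Otherwise,

$$\frac{P_im_im_l}{n_l}\le\frac{m_i^2m_l}{8P_{l-1}^{\,\nu-1}}.$$

By (8), this is at most $1$ when $\nu=2$, and at most $W^3$ when $\nu=1$. In both cases it is at most $P/d$, which proves (3).

By Lemma 3 and averaging, there are fixed incoherent secrets for which node $N$ is quiet at $\hat x$ with probability at least $3/4$. By Lemma 2, the resulting instance satisfies Assumption 4 with $\delta$ in place of $\alpha$. By Lemma 5, $f$ is convex and $3B$-smooth, its initial gap is at most $3$, and on that event

$$\|\nabla f(\hat x)\|>\frac1{4\sqrt{D_1}},\qquad f(\hat x)-f^\star>\frac38 .$$

Thus the server fails at a task with parameter $K_0=144BD_1$ in part 1, and $\kappa_0=3B/\mu_0$ in part 2. Since $D_1\le8\Gamma$, each of these is at most $1152\,\Gamma\theta^{-5}A$. By (9), this is at most $Y$.

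It remains to rescale. Replacing $f(x)$ by $af(bx)$ and $\tilde g(x)$ by $ab\,\tilde g(bx)$ preserves relative errors. Take $a=\Delta/3$. Choose $b$ so that $ab=4\varepsilon\sqrt{D_1}$ in part 1, and $ab^2\mu_0=\mu$ in part 2. These factors do not depend on the secrets, and the resulting smoothness constant is at most $L$.

This proves the theorem under Assumption 4. For Assumptions 2 and 3, apply the result to the server composed with the simulation in Lemma 1. ∎

## IV. UPPER BOUNDS

### A. PLAIN SIGNS

The following is the usual descent argument for signSGD [2], included to show that Theorem 1 is nearly tight.

*Theorem 2:* Under Assumption 1 and any one of Assumptions 2–4, signSGD with one worker solves the stationarity task in $\lceil32dK\rceil$ rounds, without convexity. It solves the contraction task in $\lceil128d\kappa\rceil$ rounds.

*Proof:* Let $x_0=0$ and $x_{r+1}=x_r-\eta s_r$, where $s_r$ is the sign of the message. In each model, the coordinates with a wrong sign carry at most $\alpha\|\nabla f(x_r)\|_1$ of the $\ell_1$ norm in expectation. Since $1-2\alpha\ge1/2$, smoothness gives

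$$\mathbf E[f(x_{r+1})\mid x_r]\le f(x_r)-\frac\eta2\|\nabla f(x_r)\|_1+\frac{Ld\eta^2}2 .$$

Take $\eta=\varepsilon/(4Ld)$ and $T=\lceil32dK\rceil$. For $\hat x$ uniform among $x_0,\dots,x_{T-1}$,

$$\mathbf E\|\nabla f(\hat x)\|\le\frac{2\Delta}{\eta T}+Ld\eta\le\frac\varepsilon2 .$$

Markov's inequality gives the first claim. For the second, take $\varepsilon^2=\mu\Delta/4$ and use $\|\nabla f\|^2\ge2\mu(f-f^\star)$. ∎

### B. SIGNS WITH ERROR MEMORY

Algorithm 2 uses the error update of DROPSIGNSGD [1], with an error-learning rate that is halved in every round. A small initial dither removes the rounding bias.

> **Algorithm 2** Sending a Stochastic Gradient $g$ in $J$ Rounds
>
> **Input:** a range $U>0$ and rates $c_r=2^{-r}U$
>
> 1. The worker sets $e=g+\xi$, with $\xi$ uniform in $[-c_J,c_J]^d$.
> 2. For $r=1,\dots,J$, it sends $s_r=\mathsf{sign}(e)$ and sets $e\leftarrow e-c_rs_r$.
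> 3. The server decodes $\sum_rc_rs_r$.

The accelerated part of the next proof is the known analysis under strong growth [17].

*Theorem 3:* Let Assumption 1 hold. Let the workers draw stochastic gradients as in Assumption 2, but send them by Algorithm 2. Then the stationarity task can be solved in $O((1+d/M)K\log(2dK))$ rounds, and the contraction task in $O((1+d/M)\sqrt\kappa\log(2d\kappa))$ rounds.

*Proof:* We may assume $M\le d$. Put $\rho=1+d/M$ and $U=24d\sqrt{L\Delta}$.

If $\|g\|_\infty\le U/2$, induction gives $\|e\|_\infty\le c_r$ after round $r$. Each decoded coordinate is then the odd multiple of $c_J$ nearest to $g_j+\xi_j$. We first analyze an ideal run, in which this rounding is obtained for every $g$.

Given $g$, the rounding is unbiased, with variance at most $c_J^2$ per coordinate. So the average $\hat g$ of the $M$ decoded gradients at a point $y$ satisfies

$$\mathbf E[\hat g]=\nabla f(y),\qquad\mathbf E\|\hat g\|^2\le\rho\|\nabla f(y)\|^2+\gamma^2,\qquad\gamma^2=dc_J^2 .$$

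Let $\eta=1/(2\rho L)$. For stationarity, put $\tau=0$, $y_t=x_t$, $x_{t+1}=y_t-\eta\hat g_t$, and $V_t=f(x_t)-f^\star$. For contraction, put $\tau=\eta\sqrt{\mu L}$ and

$$y_t=\frac{x_t+\tau p_t}{1+\tau},\qquad x_{t+1}=y_t-\eta\hat g_t,\qquad p_{t+1}=(1-\tau)p_t+\tau y_t-\frac\tau\mu\hat g_t .$$

In this case let $V_t=f(x_t)-f^\star+\frac\mu2\|p_t-x^\star\|^2$, where $x^\star$ is the minimizer. Start from $x_0=p_0=0$, so that $V_0\le2\Delta$.

Writing $\mathbf E_t$ for the expectation at step $t$, we claim in both cases that

$$\mathbf E_tV_{t+1}\le(1-\tau)V_t-\frac\eta2\|\nabla f(y_t)\|^2+\frac\eta2\gamma^2. \tag{10}$$

Smoothness gives

$$\mathbf E_tf(x_{t+1})\le f(y_t)-\eta\|\nabla f(y_t)\|^2+\frac{L\eta^2}2\mathbf E_t\|\hat g_t\|^2,$$

which proves (10) for stationarity. For contraction, the identity $\tau(p_t-y_t)=y_t-x_t$ gives

$$\begin{aligned}\frac\mu2\mathbf E_t\|p_{t+1}-x^\star\|^2\le{}&\frac{(1-\tau)\mu}2\|p_t-x^\star\|^2+\frac{\tau\mu}2\|y_t-x^\star\|^2\\&+\langle\nabla f(y_t),(1-\tau)x_t+\tau x^\star-y_t\rangle+\frac{L\eta^2}2\mathbf E_t\|\hat g_t\|^2 .\end{aligned}$$

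By strong convexity, the second and third terms sum to at most $(1-\tau)f(x_t)+\tau f^\star-f(y_t)$. Adding the two estimates proves (10).

Run $n=\lceil36\rho K\rceil$ steps for stationarity, and $n=\lceil10\rho\sqrt\kappa\rceil$ steps for contraction. Choose $J=O(\log(2nd))$ so that $n\gamma^2\le L\Delta/32$. Summing (10) yields

$$\sum_{t<n}\mathbf E\|\nabla f(y_t)\|^2\le9\rho L\Delta. \tag{11}$$

For stationarity, a uniformly chosen $y_t$ therefore has $\mathbf E\|\nabla f(y_t)\|^2\le\varepsilon^2/4$. For contraction, (10) gives $\mathbf EV_n\le2e^{-5}\Delta+\Delta/128\le\Delta/32$, and we output $x_n$. By Markov's inequality, the ideal run fails with probability at most $1/4$.

Finally, (1) implies $\mathbf E\|g\|^2\le2d\|\nabla f(y)\|^2$. By (11), some gradient in the ideal run has $\|g\|_\infty>U/2$ with probability at most $72dM\rho L\Delta/U^2\le1/4$. Otherwise the real and ideal runs coincide. ∎

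## V. CONCLUSION

At any fixed positive level of relative $\ell_1$ noise, and in the ranges of Theorem 1, no processing of plain gradient signs improves on signSGD by more than a polylogarithmic factor. An error memory at the workers recovers acceleration and linear speedup with messages of the same size. This gives an algorithm-independent reason for the design choice in [1].

The lower bound makes no claim about noiseless signs, symmetric noise, or workers that apply momentum to unbiased gradients before taking signs. Determining its sharp dependence on $\alpha$ is a natural next question.

## AUXILIARY LEMMAS

Lemma 4 collects standard facts about projection onto the simplex; see, for example, [20].

*Lemma 4:* Let $\lambda(y)$ be the weight vector of $\mathrm{smax}_\tau(y)$.

- (a) The function $\mathrm{smax}_\tau$ is convex, nondecreasing, and $1$-Lipschitz in $\ell_\infty$. It lies between $\max_jy_j-\tau/2$ and $\max_jy_j$. Its gradient is $\lambda(y)$, which is $(1/\tau)$-Lipschitz.
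- (b) An entry that is at least $\tau$ below the largest entry has weight zero. Deleting it does not change the other weights.
- (c) Changing one entry by $a$ changes $\lambda(y)$ by at most $2|a|/\tau$ in $\ell_1$.

*Proof:* The maximizer is the Euclidean projection of $y/\tau$ onto the simplex. Part (a) follows from the definition and the nonexpansiveness of projections.

Explicitly, $\lambda_j=\max\{y_j-\zeta,0\}/\tau$, where $\zeta$ is the unique number that makes the sum equal to $1$. Since $\lambda_j\le1$, we have $\zeta\ge\max_jy_j-\tau$, which gives (b).

Raising one entry by $a>0$ raises $\zeta$ by an amount in $[0,a]$. The weight of that entry increases by at most $a/\tau$, and the other weights decrease by the same total amount. This gives (c). ∎

*Lemma 5:* The following hold for every choice of secrets.

- (a) If $u$ has depth $i-1$, then $H_u\ge-3E_i$. If every proper descendant $v$ of $u$ satisfies $w_l|z_v(x)|\le E_{l+1}$, where $l$ is the depth of $v$, then $H_u(x)\le0$. The same statements hold for $H_u^t$.
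- (b) The function $f-\frac{\mu_0}2\|\cdot\|^2$ is convex, $f$ is $3B$-smooth, and $f(0)-f^\star\le3$.
- (c) If node $N$ is quiet at $x$, then $\|\nabla f(x)\|>1/(4\sqrt{D_1})$ and $f(x)-f^\star>3/8$.

*Proof:* (a) Both claims are trivial at a leaf. Otherwise the floor gives $H_u\ge-2E_i-E_{i+1}/2$. The upper bound follows by induction from the leaves, since every entry in (5) is then negative.

(b) Convexity follows from Lemma 4(a) and the convexity of the squared distance to a box. Part (a) gives $f(0)\le0$ and $f\ge-3$.

Let $L_i$ be the largest smoothness constant of a function $H_u$ with $u$ of depth $i-1$. As in (7), $\|\nabla y_{uj}\|^2\le\sum_{l\ge i}w_l^2/D_l$. The chain rule and Lemma 4(a) give

$$L_i\le L_{i+1}+\frac{m_i}{E_{i+1}}\sum_{l\ge i}\frac{w_l^2}{D_l}\le L_{i+1}+k\Lambda^{2k}A,$$

where the last step uses (3). Since $L_{k+1}=0$, we get $L_1\le k^2\Lambda^{2k}A\le B$. The second term in (6) is $B$-smooth, and (4) gives $\mu_0\le\theta^2/D_1\le B$.

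(c) At the point $-2s_N$, the two entries at the root are at most $-2$, and no coordinate is clipped. Hence $f^\star\le-2+2\mu_0D_1\le-2+2\theta^2$. Also, quietness implies $z_N(\bar x)\ge-1/16$.

Suppose first that $z_N(x)<-1/8$. Then some coordinate $j$ of level $1$ has $|x_j-\bar x_j|>1/16$. Thus $|\partial_jf(x)|\ge B/16-1>1$ and $f(x)\ge B/512-3\ge0$, which proves both claims.

Now suppose that $z_N(x)\ge-1/8$. Since $E_2=1/8$, part (a) gives $y_N(x)\ge-3/2$. Hence $f(x)\ge-3/2-1/16$, which proves the bound on the gap. Moreover, $\pi_N=1$ by Lemma 4(b).

As $z_N(\bar x)\ge-1/16$, at least $D_1/4$ coordinates $j$ of level $1$ satisfy $(s_N)_jx_j>-R_1$. For each of them,

$$(s_N)_j\,\partial_jf(x)\ge\frac1{D_1}-\mu_0R_1\ge\frac{1-\theta}{D_1}.$$

Therefore $\|\nabla f(x)\|\ge(1-\theta)/(2\sqrt{D_1})>1/(4\sqrt{D_1})$. ∎

*Lemma 6:* Let $P=4^S$ and $W=2^\omega$, with positive integers $S$ and $\omega$. There are integers $m_1=1,m_2,\dots,m_k$ with product $P$ such that $m_i\le W$, $m_i^3\le8\min\{P_{i-1},P/P_i\}$, and $k=O(\log(S+1)+S/\omega)$.

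*Proof:* Start from $S_0=0$. While $S_{j-1}<S$, put

$$b_j=\min\{\omega,\;1+\lfloor S_{j-1}/3\rfloor,\;S-S_{j-1}\},\qquad S_j=S_{j-1}+b_j .$$

Every step but the last either adds $\omega$ or satisfies $S_j+1\ge\frac43(S_{j-1}+1)$. So the number $n$ of steps is $O(\log(S+1)+S/\omega)$.

Use the sequence $1,2^{b_1},\dots,2^{b_n},2^{b_n},\dots,2^{b_1}$. For either occurrence of $2^{b_j}$, the products of the terms before it and after it are both at least $2^{S_{j-1}}\ge2^{3b_j}/8$. ∎

## PROOF OF LEMMA 2

*Proof:* Fix $x$, and let $t$ be as in Algorithm 1. We may assume $t\le N$, since otherwise $f^t=f$. The error to be bounded is $\|\nabla H(x)-\nabla H^t(x)\|_1$. We use throughout that $\sum_iw_i\le2w_k$, and that

$$\nabla f(x)=\nabla H(x)+B(x-\bar x)+\mu_0x .$$

The last two terms never have opposite signs in any coordinate.

*Step 1: Points far from the box.* Suppose that $B\|x-\bar x\|_1\ge\Lambda^k$. By (7), the error is at most $4w_k$. On the other hand, $\|\nabla f(x)\|_1\ge(\Lambda-2)w_k\ge4w_k/\delta$, so the lemma holds.

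From now on, assume $B\|x-\bar x\|_1<\Lambda^k$. By (3), for every $i$,

$$\frac{w_i}{D_i}\|x-\bar x\|_1\le\frac{\Lambda^{2k}\theta^3}{AD_i}\le\frac{\theta E_{i+1}}2. \tag{12}$$

Together with quietness, this gives

$$w_i|z_v(x)|\le\theta E_{i+1}\quad\text{for every node }v\ge t\text{ of depth }i. \tag{13}$$

*Step 2: Among the nodes after $t$, only its ancestors have weight.* Let $u_0,\dots,u_n$ be the path from the root to $u_n=t$. Fix $1\le i\le n$, and write $u=u_{i-1}$ and $u_i=uj$.

In post-order, $u_i\ge t$. Every later sibling $uj'$, with $j'>j$, comes after $t$ together with its whole subtree. By (13) and Lemma 5(a),

$$y_{uj}(x)\ge-(8j+4)E_{i+1},\qquad y_{uj'}(x)\le-(8j+7)E_{i+1}.$$

The floor of $u$ is $-16m_iE_{i+1}\le-(8j+8)E_{i+1}$. The same inequalities hold for $H^t$. By Lemma 4(b), in both $H$ and $H^t$, the floor of $u$ and all later siblings of $u_i$ have weight zero.

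Every node $v>t$ is either a proper ancestor of $t$ or lies in the subtree of such a later sibling. In the second case, $\pi_v=\pi_v^t=0$.

*Step 3: An upper bound on the error.* We compare the weights that a node gives to its children in $H$ and in $H^t$. At a non-root node $u\le t$ they are equal, since no secret in its subtree is changed.

At the node $u_{i-1}$, delete the floor and the later siblings of $u_i$. The only remaining entry that differs is $y_{u_i}$. By (13) and the $\ell_\infty$ bound in Lemma 4(a), it changes by at most $\theta\sum_{l\ge i}E_{l+1}\le2\theta E_{i+1}$. By Lemma 4(c), the weights change by at most $4\theta$ in $\ell_1$.

All other nodes have $\pi_u=\pi_u^t=0$. Induction on the depth therefore gives

$$\sum_{\mathrm{depth}(v)=i}|\pi_v-\pi_v^t|\le4i\theta .$$

Define $X=\sum_{i=1}^nw_i\pi_{u_{i-1}}$, and note that its first term is $1$. By (7) and Step 2,

$$\|\nabla H(x)-\nabla H^t(x)\|_1\le8k\theta w_k+\sum_{i=1}^{n-1}w_i\pi_{u_i}=\frac1\Lambda+\frac{X-1}\Lambda=\frac X\Lambda. \tag{14}$$

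*Step 4: A lower bound on the gradient.* We show that $X\le8\|\nabla f(x)\|_1$. This requires ruling out cancellation by other subtrees and by the penalty terms.

Fix $1\le i\le n$, and let $u=u_{i-1}$. The vector $h=\sum_js_{uj}$ has entries $\pm1$ on level $i$, and is zero elsewhere. Let the superscript $\ge i$ mean that all coordinates outside levels $i,\dots,k$ are set to zero. We test the gradient against

$$q=R_ih+\bar x^{\ge i}.$$

The floor of $u$ has weight zero, so $\sum_j\pi_{uj}=\pi_u$. By (7) and incoherence,

$$\langle\nabla H(x),h\rangle\ge w_i(\pi_u-\theta).$$

By the chain rule, convexity, and Lemma 5(a),

$$\begin{aligned}\langle\nabla H(x),x^{\ge i}\rangle&=\sum_{\mathrm{depth}(v)=i-1}\pi_v\langle\nabla H_v(x),x\rangle\\&\ge\sum_{\mathrm{depth}(v)=i-1}\pi_v\big(H_v(x)-H_v(0)\big)\ge-3E_i .\end{aligned}$$

On level $l$, the entries of $\nabla H(x)$ are at most $w_l/D_l$ in absolute value. By (12), replacing $x^{\ge i}$ by $\bar x^{\ge i}$ thus changes this inner product by at most $E_i$.

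If $x_j\ne\bar x_j$, then $q_j$ is zero or has the sign of $x_j-\bar x_j$. Hence $\langle x-\bar x,q\rangle\ge0$. Also, $x_jq_j\ge-R_i^2$ on level $i$, and $x_jq_j\ge0$ elsewhere. Hence $\mu_0\langle x,q\rangle\ge-E_i$ by (4).

Adding these estimates and using $E_i=\theta w_iR_i$, we obtain

$$\langle\nabla f(x),q\rangle\ge R_iw_i(\pi_u-6\theta).$$

Let $G_l$ be the $\ell_1$ norm of the level-$l$ part of $\nabla f(x)$. On level $l\ge i$ we have $|q_j|\le2R_l\le2\cdot2^{i-l}R_i$. Therefore

$$w_i\pi_{u_{i-1}}\le6\theta w_i+2\sum_{l\ge i}2^{i-l}G_l .$$

Summing over $i$ gives

$$X\le12\theta w_k+4\|\nabla f(x)\|_1\le\tfrac12+4\|\nabla f(x)\|_1 .$$

Since $X\ge1$, it follows that $X\le8\|\nabla f(x)\|_1$. Substituting this into (14) and using $\Lambda=8/\delta$ proves the lemma. ∎
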